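\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Prb}{{\rm P}}
\newcommand{\Fr}{{\rm F}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\leff}{\bar\lambda}
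\allowdisplaybreaks

\title{A Phase Transition in Dictionary Learning\\ at the Compressed Sensing Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy signals are needed to learn a random overcomplete dictionary of $p$ atoms in $\mathbb{R}^m$, without an initial guess, when each signal combines $s$ atoms and $s$ reaches or exceeds the compressed sensing limit $s\log(p/s)\asymp m$. For every symmetric sub-Gaussian coefficient distribution we give an explicit critical value of the rate $s\log(p/s)/m$. Below it, $\Theta(p)$ signals are necessary and sufficient, as if the coefficients were known. Above it, the sample complexity is $p\,(p/s)^{\Gamma+o(1)}$ with an explicit exponent $\Gamma>0$. For $\pm1$ coefficients the critical rate is the capacity of the Gaussian channel, and the exponent jumps there. For Gaussian coefficients, $O(p)$ signals suffice if and only if $s\log(p/s)=O(m)$, and the exponent is $\min\{1,\,1/{\rm SNR}+s/m\}$ up to sparsity proportional to $m$. The results are information-theoretic and place no limit on computation.
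\end{abstract}

\section{Introduction}

Let $\by_1,\ldots,\by_N\in\mathbb{R}^m$ be independent draws from the model
\begin{equation}\label{eq:model}
\by=\bD\bx+\bw .
\end{equation}
Here $\bD\in\mathbb{R}^{m\times p}$ is an unknown dictionary with $p>m$ columns (atoms), $\bx$ is a random vector with $s$ active entries, and $\bw$ is white Gaussian noise. If the coefficients were revealed, estimating $\bD$ would be a regression problem. At a fixed ratio of signal energy to noise energy it would take order $p$ observations. If instead $\bD$ were revealed, finding $\bx$ would be a compressed sensing problem, which calls for
\begin{equation}\label{eq:cs}
m\ge c_0\,s\log(p/s).
\end{equation}
In dictionary learning neither is revealed. Jung, Eldar and G\"ortz \cite{JEG14} expected \eqref{eq:cs} to be necessary for accurate learning. They also suggested that their lower bound might be raised considerably by accounting for the unknown supports. This paper resolves both points for random dictionaries.

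\emph{State of the Art:}
The minimax lower bounds of \cite{JEG14,JEG16} give the learner the supports or the coefficients. They therefore cannot register the point at which sparse recovery fails. Sufficient sample sizes are known for local identification \cite{GJB15,Schnass15} and for global recovery by efficient algorithms \cite{SWW12,AGM14,BKS15,NW23}. Work on overcomplete independent component analysis \cite{GVX14} shows that a mixing matrix can be learnable from polynomially many samples even when the sources cannot be recovered. None of these results gives matching bounds at the scale \eqref{eq:cs}. When $m$, $p$ and $s$ are proportional, replica calculations predict that order $p$ samples can suffice \cite{SK13,KMZ13}.

The closest earlier work is by Romanov, Bendory and Ordentlich \cite{RBO22}. They study Gaussian mixtures with $p$ random centers, so each signal contains one atom. They show that the labeled sample complexity is attainable below channel capacity. At fixed rates above capacity they prove a loss of at least order $\sqrt{\log p/\log\log p}$. For a \emph{known} Gaussian matrix, sharp thresholds for estimating a vector of sublinear sparsity appear in \cite{RXZ19,LBM20,Takeuchi26}.

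\emph{Contribution:}
We prove matching lower and upper bounds for the global learning problem on both sides of the compressed sensing limit. Condition \eqref{eq:cs} turns out not to be necessary for accurate learning. It is exactly the condition for learning from $O(p)$ observations. We find the sharp constant $c_0$ for every symmetric sub-Gaussian coefficient distribution, and the exact polynomial cost of violating it. For $\pm1$ coefficients, an arbitrarily small relative decrease of $m$ at the threshold multiplies the sample complexity by a fixed power of $p/s$. To our knowledge, the threshold for learning, the jump and the matching bounds are new.

Several ingredients are borrowed. The reduction to the information in one observation follows \cite{RBO22}, and we start bounding that information with an averaging step from channel resolvability \cite{Hayashi06}. The variational formula \eqref{eq:F} is of the kind known for sparse regression \cite{RXZ19,LBM20}. Our exponents coincide with those for detecting scalar sparse mixtures \cite{Ingster97,DJ04,CJJ11}. Identifying a coefficient matrix through the sparse vectors in its row space goes back to \cite{SWW12}.

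\emph{Outline of the Paper:}
Section~\ref{sec:problem} specifies the model. Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:proof} derives them from four lemmas. Section~\ref{sec:num} evaluates the size of the jump. The lemmas are proved in the appendices.

\emph{Notation:}
The columns of $\bD$ are $\bd_j$, and $\bD_{\cT}$ is the submatrix with columns in $\cT$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\Fr$ for the Frobenius norm, and $H_{\rm b}$ for the binary entropy. Logarithms are natural, and limits are taken as $m\to\infty$. A quantity is \emph{negligible} if it decays faster than every power of $m$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Problem Formulation}\label{sec:problem}

\subsection{The Dictionary Learning Problem}

We normalize the noise to $\bw\sim\mathcal{N}(\mathbf{0},\bI)$. The active set $\cS$ of $\bx$ is uniform among the subsets of $\{1,\ldots,p\}$ of size $s$. For $j\in\cS$ we set $x_j=\sqrt{\lambda}\,\xi_j$. The $\xi_j$ are independent copies of a fixed symmetric sub-Gaussian variable $\xi$ with $\E\xi^2=1$. Gaussian $\xi$ gives the coefficient model of \cite{JEG14}, where $\lambda$ is called the SNR.

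The entries of $\bD$ are independent $\mathcal{N}(0,1/m)$ variables, so the atoms have norm $1+o(1)$. The dictionary is drawn once. The learner knows the model and sees only $\bY=(\by_1,\ldots,\by_N)=\bD\bX+\bW$. We hold the energy ratio
\[
\gamma:=\frac{\E\|\bD\bx\|^2}{\E\|\bw\|^2}=\frac{\lambda s}{m}\in(0,\infty)
\]
fixed, and assume that for some arbitrarily large constant $A$,
\begin{equation}\label{eq:range}
m^{1/A}\le s\le Am,\qquad m^{1+1/A}\le p\le m^{A}.
\end{equation}
We abbreviate
\[
\theta:=s/p,\qquad L:=\log(p/s),\qquad v:=1+\gamma,\qquad \leff:=\lambda/v .
\]
Thus $L\asymp\log m\asymp\log p$. The number $\leff$ is the SNR of one atom when the other atoms are counted as noise, and $1/\leff=1/\lambda+s/m$.

The atoms are identifiable only up to order and sign. We therefore use the loss
\[
\ell(\widehat\bD,\bD):=\frac1p\min_{\bPi}\|\widehat\bD\bPi-\bD\|_\Fr^2,
\]
where $\bPi$ ranges over signed permutation matrices. The estimate $\widehat\bD=\mathbf{0}$ has expected loss $1$. For fixed $\varepsilon\in(0,1)$, the \emph{sample complexity} $N^*=N^*(\varepsilon)$ is the least $N$ for which some scheme achieves $\E\,\ell(\widehat\bD(\bY),\bD)\le\varepsilon$. Allowing randomized schemes does not change $N^*$.

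Some of our upper bounds hold for every dictionary in the class of incoherent, nearly tight frames
\[
\cF:=\Big\{\bD:\ \max_{i,j}|(\bD^T\bD-\bI)_{ij}|\le\mu,\ \ \big\|\tfrac mp\bD\bD^T-\bI\big\|\le\tfrac1{\log m}\Big\},\qquad \mu:=m^{-1/3}.
\]
We freely use Bernstein's inequality and the following fact \cite{Vershynin12}. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$. In particular, the random dictionary belongs to $\cF$ w.o.p.

\subsection{Information Theory of Dictionary Learning}

Suppose that a scheme has expected loss at most $\varepsilon$, and let $\bPi$ attain the minimum in the loss. The Gaussian rate-distortion bound \cite{CT06} and the conditional independence of the observations give
\[
\frac{mp}2\log\frac1\varepsilon\le I(\bD;\widehat\bD\bPi)\le I(\bD;\bY)+\log(2^pp!)\le N\,I(\bD;\by)+o(mp).
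\]
Hence, for large $m$,
\begin{equation}\label{eq:fano}
N^*\ge\frac{mp\log(1/\varepsilon)}{3\,I(\bD;\by)} .
\end{equation}
Since $I(\bD;\by)\le\frac m2\log v$, we always have $N^*=\Omega(p)$.

For one observation, the decomposition used in \cite{JEG14} reads
\[
I(\bD;\by)=I(\bD;\by\,|\,\cS)-I(\bD;\cS\,|\,\by).
\]
The first term has order $m$, and the second is discarded in \cite{JEG14}. We show that beyond a critical rate the two terms cancel up to a polynomially small fraction. We then construct schemes showing that \eqref{eq:fano} has the correct exponent.

\section{The Sample Complexity at the Compressed Sensing Limit}\label{sec:main}

Let $\xi^*$ be the nonincreasing function on $(0,1)$ that maps a uniform variable to a copy of $|\xi|$. The largest fraction $f$ of the coefficients carries the fraction
\[
h(f):=\int_0^f\xi^*(\tau)^2\,d\tau
\]
of the energy. Let $B\in[1,\infty]$ be the essential supremum of $|\xi|$, and define
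\begin{equation}\label{eq:Rstar}
R_*:=\sup_{0<f\le1}\frac1{2f}\log\frac{1+\gamma}{1+\gamma(1-h(f))},\qquad R_0:=\frac{B^2\gamma}{2(1+\gamma)} .
\end{equation}
Letting $f\to0$ shows that $R_*\ge R_0$. In particular, $R_*=\infty$ when $\xi$ is unbounded. For $0<r<1$ put
\begin{equation}\label{eq:Gamma}
\Gamma(r):=\max_{0<\rho\le1}\{\rho-r\rho(1+\rho)\}=
\begin{cases}1-2r,& r\le 1/3,\\[1mm] \dfrac{(1-r)^2}{4r},& r\ge1/3.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, fix $\varepsilon\in(0,1)$, and let $s\log(p/s)/m\to R\in[0,\infty)$.
\begin{itemize}
\item[(a)] If $R<R_*$, then $N^*=\Theta(p)$.
\item[(b)] If $R>R_*$, then $N^*=p\,(p/s)^{\Gamma(R_0/R)+o(1)}$.
\end{itemize}
\end{theorem}

The sharp constant in \eqref{eq:cs} is therefore $c_0=1/R_*$. For $\xi=\pm1$ we have $h(f)=f$, and by convexity the supremum in \eqref{eq:Rstar} is attained at $f=1$. Then $R_*=\frac12\log(1+\gamma)$, and the transition occurs at
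\[
m=\frac{2s\log(p/s)}{\log(1+\gamma)} .
\]
For other distributions the supremum can be attained at $f<1$. The proof of (a) then uses only the largest coefficients of each signal.

The exponent jumps from $0$ to $\Gamma(R_0/R_*)$ whenever $R_0<R_*$. This holds for every $\gamma$ if $\Prb\{|\xi|=B\}>0$, because $-\log(1-t)>t$. It also holds for every bounded $\xi$ once $\gamma$ is large, because $R_*\ge\frac12\log(1+\gamma)$. The exponent in (b) does not depend on $\varepsilon$. With a smaller exponent, no scheme asymptotically improves on $\widehat\bD=\mathbf{0}$.

For Gaussian coefficients $R_*=\infty$, and polynomial losses begin only when $s$ is proportional to $m$.

\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:range}, fix $\varepsilon\in(0,1)$, and let $\xi$ be Gaussian. Then $N^*=O(p)$ if and only if $s\log(p/s)=O(m)$. Moreover, with ${\rm SNR}=\lambda$,
\[
N^*=p\,(p/s)^{\min\{1,\ 1/{\rm SNR}\,+\,s/m\}+o(1)} .
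\]
\end{theorem}

Thus $p^{1+o(1)}$ observations suffice whenever $s=o(m)$, even if \eqref{eq:cs} fails by an unbounded factor. When $s$ exceeds $m$ by a constant factor, $p\,(p/s)^{1+o(1)}$ observations are necessary and sufficient.

The formula in Theorem~\ref{thm:main}(b) remains true if the expected loss is replaced by the worst-case risk over $\cF$. The same holds for the formula in Theorem~\ref{thm:gauss} when $s\log(p/s)/m\to\infty$.

\section{Proof of the Main Results}\label{sec:proof}

For finite $R$, define
\begin{equation}\label{eq:F}
F_f(\gamma):=fR+\tfrac12\log\big(1+\gamma(1-h(f))\big),\qquad F(\gamma):=\min_{0\le f\le1}F_f(\gamma).
\end{equation}
Then $F_0(\gamma)=\frac12\log v$, and $R<R_*$ is equivalent to $F(\gamma)<F_0(\gamma)$. The first lemma supplies the lower bounds.

\begin{lemma}\label{lem:info}
\begin{itemize}
\item[(i)] If $sL/m\to R<\infty$, then $I(\bD;\by)\le m\,(F_0(\gamma)-F(\gamma))+o(m)$.
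\item[(ii)] If in addition $R>R_*$, then $I(\bD;\by)\le s\,\theta^{\Gamma(R_0/R)-o(1)}$.
\item[(iii)] If $\xi$ is Gaussian and $sL/m\to\infty$, then $I(\bD;\by)=O\big(m\,\theta^{(1-\eta)\min\{1,1/\leff\}}\big)$ for every fixed $\eta\in(0,1)$.
\end{itemize}
\end{lemma}

Parts (ii) and (iii) are matched by a scheme that tests one direction at a time.

\begin{lemma}\label{lem:scan}
Assume \eqref{eq:range}. Here $\gamma$ may be any bounded sequence. Suppose that either
\begin{itemize}
\item[(A)] $B<\infty$ and $B^2\leff/(2L)\to r\in(0,1)$, in which case put $\Gamma=\Gamma(r)$; or
\item[(B)] $\xi$ is Gaussian and $\leff\to\leff_\infty\in(0,\infty)$, in which case put $\Gamma=\min\{1,1/\leff_\infty\}$.
\end{itemize}
For all $\eta,\varepsilon>0$, some scheme uses at most $m\,\theta^{-1-\Gamma-\eta}$ observations, returns unit-norm columns, and has loss at most $\varepsilon$ with probability $1-o(1)$, uniformly over $\bD\in\cF$.
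\end{lemma}

For $R_0<R<R_*$ this scheme uses polynomially more than $p$ observations, so part (a) needs a different idea. We first show that the strong part of the signals can be denoised without knowing $\bD$. Generate each $\xi_j$ as $\pm\xi^*(\tau_j)$, with a fair sign and an independent uniform $\tau_j$. Given $f\in(0,1]$, let $\bU$ be obtained from $\bX$ by keeping the entries with $\tau_j\le f$ and setting the others to zero.

\begin{lemma}\label{lem:denoise}
Let $sL/m\to R<R_*$. There is an $f\in(0,1]$ such that for every $\eta>0$ and every sufficiently large integer $K$, the following holds with $N=Kp$ and $m$ large:
\[
\E\big\|\bD\bU-\E\{\bD\bU\,|\,\bY\}\big\|_\Fr^2\le\eta Nm .
\]
\end{lemma}

The last lemma says that an approximation of the product $\bD\bU$ determines $\bD$.

\begin{lemma}\label{lem:rigid}
Let $sL=O(m)$, $f\in(0,1]$ and $\varepsilon>0$. There are an integer $K_0$ and an $\eta>0$ such that the following holds for large $m$. Let $(\bD,\bU)$ and $(\bD',\bU')$ be two arbitrarily coupled copies of the dictionary and the strong coefficients of $n=K_0p$ signals. If $\E\|\bD\bU-\bD'\bU'\|_\Fr^2\le\eta nm$, then $\E\,\ell(\bD',\bD)\le\varepsilon$.
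\end{lemma}

\emph{Proof of Theorem~\ref{thm:main}:}
(a) We already know that $N^*=\Omega(p)$. Take $f$ from Lemma~\ref{lem:denoise}, and then $K_0$ and $\eta$ from Lemma~\ref{lem:rigid}. Choose $K\ge K_0$ so that Lemma~\ref{lem:denoise} holds with $\eta/2$. Given $N=Kp$ observations, draw $(\bD',\bU')$ from the posterior distribution. This pair has the same law as $(\bD,\bU)$, and $\E\|\bD\bU-\bD'\bU'\|_\Fr^2\le\eta Nm$. By exchangeability, the first $n=K_0p$ columns contribute at most $\eta nm$. Hence $\E\,\ell(\bD',\bD)\le\varepsilon$ and $N^*\le Kp$.

(b) The lower bound follows from \eqref{eq:fano} and Lemma~\ref{lem:info}(ii). Since $R>R_*\ge R_0$, we have $B<\infty$ and $B^2\leff/(2L)\to R_0/R<1$. Also $m/\theta=O(pL)$. Lemma~\ref{lem:scan}(A), applied with $\varepsilon/2$, gives the upper bound. Its failure event adds only $o(1)$ to the expected loss, because the loss has a bounded second moment. \hfill$\square$

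\emph{Proof of Theorem~\ref{thm:gauss}:}
By passing to subsequences, we may assume that $s/m$ converges and that $sL/m$ converges in $[0,\infty]$. If the latter limit is finite, then $1/\leff\to0$, and Theorem~\ref{thm:main}(a) gives $N^*=\Theta(p)$.

Suppose that it is infinite. Then \eqref{eq:fano} and Lemma~\ref{lem:info}(iii) give
\[
N^*=\Omega\big(p\,e^{(1-\eta)\min\{L,\,L/\leff\}}\big).
\]
This is the claimed lower bound. It also gives $N^*/p\to\infty$, since $L/\leff=(v/\gamma)\,sL/m$. For the upper bound, note that $m/\theta\le pL$. If $s/m$ has a positive limit, apply Lemma~\ref{lem:scan}(B). If $s/m\to0$, add independent noise and rescale, so that $\lambda$ becomes an arbitrarily large constant. Lemma~\ref{lem:scan}(B) then applies with $\Gamma$ arbitrarily small. \hfill$\square$

For the worst-case versions, the upper bounds of Lemma~\ref{lem:scan} are already uniform over $\cF$. Conversely, take a scheme with worst-case risk at most $\varepsilon$ on $\cF$, and project its columns onto the ball of radius $2$. This does not increase its loss on $\cF$. Its expected loss for the random dictionary is then at most $\varepsilon+o(1)$, so the lower bounds apply.

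\section{Numerical Illustration}\label{sec:num}

The table evaluates \eqref{eq:Rstar} and \eqref{eq:Gamma} for $\pm1$ coefficients. No simulation is involved.
\begin{center}
\begin{tabular}{l|cccc}
energy ratio $\gamma$ & 0 dB & 10 dB & 20 dB & 30 dB\\ \hline
critical rate $R_*$ & 0.347 & 1.199 & 2.308 & 3.454\\
jump $\Gamma(R_0/R_*)$ & 0.027 & 0.254 & 0.571 & 0.711
\end{tabular}
\end{center}
At 20 dB, crossing the threshold raises the sample complexity from order $p$ to about $p\,(p/s)^{0.57}$. The jump tends to $1$ as $\gamma\to\infty$.

\section{Conclusion}

For random dictionaries, the compressed sensing condition marks the end of learning from $O(p)$ observations. Beyond it, learning remains possible at a polynomial cost whose exponent we have determined. We have not treated the critical point $R=R_*$, and the results above the threshold leave a factor $(p/s)^{o(1)}$ open. Our schemes use exhaustive search or posterior sampling, and we do not know which of these sample sizes can be reached in polynomial time.

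\appendix

\section{Proof of Lemma~\ref{lem:info}}

\emph{Expansion over overlaps.}
Let $\varphi_V$ be the density of $\mathcal{N}(\mathbf{0},V\bI)$ on $\mathbb{R}^m$. Put $V_j:=1+(\lambda/m)\sum_{i\le j}\xi_i^2$ and $q_j:=\E\varphi_{V_j}$. Then $q_j$ is the density of noise plus $j$ fresh random atoms with random coefficients. In particular, $\by$ has density $q_s$. Given $\bD$, its density is $\E_{\bx'}\varphi_1(\by-\bD\bx')$, where $\bx'$ is an independent copy of $\bx$ with active set $\cS'$.

Given $\cS$, the atoms outside $\cS$ are independent of $(\bx,\bD_\cS,\by)$. By Jensen's inequality we may average over them inside the logarithm. Since $\Prb\{\cS'\cap\cS=\cT\}\le\theta^{|\cT|}$, this gives
\begin{equation}\label{eq:overlap}
I(\bD;\by)\le\E\log\sum_{\cT\subseteq\cS}\theta^{|\cT|}W_\cT,\qquad
W_\cT:=\E_{\bz}\frac{q_{s-|\cT|}(\by-\bD_\cT\bz)}{q_s(\by)},
\end{equation}
where the entries of $\bz$ are independent copies of $\sqrt\lambda\,\xi$. Note that $W_\emptyset=1$.

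We have $q_j\le(2\pi)^{-m/2}$. Since $\Prb\{V_s\le2v\}\ge\frac12$, we also have $q_s(\by)\ge\frac12(4\pi v)^{-m/2}e^{-\|\by\|^2/2}$. Thus
\begin{equation}\label{eq:crude}
\log W_\cT\le O(m)+\|\by\|^2/2 .
\end{equation}
By Cauchy--Schwarz, restricting the expectation in \eqref{eq:overlap} to an event that holds w.o.p.\ changes it negligibly.

The following hold w.o.p., the last one for all $\cT\subseteq\cS$:
\begin{equation}\label{eq:typ}
\|\by\|^2=(v+o(1))m,\quad \|\bx\|^2=(\gamma+o(1))m,\quad \|\bx_\cT\|^2\le\big(\gamma h(|\cT|/s)+o(1)\big)m .
\end{equation}
For the last bound, use $\sum_{\cT}\xi_j^2\le a|\cT|+\sum_\cS(\xi_j^2-a)_+$ and $h(f)=\inf_{a\ge0}\{af+\E(\xi^2-a)_+\}$. Finitely many values of $a$ attain this infimum to any given accuracy, uniformly in $f$. Moreover, given $\cS$ and $\bx$, and for $|\cT|<m$,
\begin{equation}\label{eq:resid}
\min_\bz\|\by-\bD_\cT\bz\|^2\ \sim\ \big(1+\|\bx_{\cS\setminus\cT}\|^2/m\big)\,\chi^2_{m-|\cT|}.
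\end{equation}

\emph{Large overlaps.}
Let $R<\infty$. Then $s=o(m)$, so there are $e^{o(m)}$ sets $\cT$. By \eqref{eq:typ}, \eqref{eq:resid} and a union bound, w.o.p.\ all $\cT$ and $\bz$ satisfy
\[
\|\by-\bD_\cT\bz\|^2\ge\big(1+\gamma(1-h(f))-o(1)\big)m,\qquad f=|\cT|/s .
\]
For every $\by'$ we have $q_j(\by')\le\max_V\varphi_V(\by')=(2\pi e\|\by'\|^2/m)^{-m/2}$. Since $V_s\to v$ in probability, \eqref{eq:typ} gives $q_s(\by)\ge(2\pi ev)^{-m/2}e^{-o(m)}$. Therefore
\[
\theta^{|\cT|}W_\cT\le\exp\big(m(F_0(\gamma)-F_f(\gamma))+o(m)\big),
\]
and summing over $\cT$ proves (i).

For any fixed $\kappa>0$, in cases (ii) and (iii), the sets with $|\cT|>\kappa s$ contribute $e^{-\Omega(m)}$ to the sum in \eqref{eq:overlap}, w.o.p. In case (ii) this follows from $F_0(\gamma)-F_f(\gamma)\le-f(R-R_*)$. In case (iii), \eqref{eq:crude} bounds the contribution by $2^se^{-\kappa sL+O(m)}$, and $sL/m\to\infty$.

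\emph{Small overlaps.}
In both cases $\lambda=O(L)$. Fix a small $\delta>0$. The constants in $O(\delta)$ below do not depend on $\delta$. Choose $\kappa\le\min\{\frac12,\delta/(2\gamma)\}$ so small that w.o.p., for all $\cT\subseteq\cS$ with $|\cT|\le\kappa s$ and all $\bz$,
\begin{equation}\label{eq:small}
\|\by-\bD_\cT\bz\|^2\ge(1-\delta)vm,\qquad\|\bD_\cT\bz\|^2\ge(1-\delta)\|\bz\|^2 .
\end{equation}
This is possible by \eqref{eq:typ}, \eqref{eq:resid} and the singular value bound, because $h(\kappa)\to0$ as $\kappa\to0$ and there are at most $e^{H_{\rm b}(\kappa)Am}$ such sets.

Let $1\le k=|\cT|\le\kappa s$ and write $q_{s-k}(\by')=g(\|\by'\|^2)$. The function $g$ is decreasing. Let $\Prb_t$ be the law of $V=V_{s-k}$ reweighted by $V^{-m/2}e^{-t/(2V)}$. We claim that, uniformly in $k$,
\begin{equation}\label{eq:post}
\Prb_t\{|V/v-1|\le5\delta\}=1-o(1)\qquad\text{whenever } |t/(vm)-1|\le\delta .
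\end{equation}
Before reweighting, $|V/v-1|\le\delta$ with probability $1-o(1)$. With $u=mV/t$, the weight is a decreasing function of $\log u+1/u$. The latter decreases for $u<1$, increases for $u>1$, and equals $1+\frac12(u-1)^2+O(|u-1|^3)$ near $1$. So for small $\delta$, the weight at any point with $|V/v-1|\le\delta$ exceeds the weight at any point with $|V/v-1|>5\delta$. This proves \eqref{eq:post}.

Since $V\ge1$, it follows that $-(\log g)'(t)=\frac12\E_t\{1/V\}\le(1+O(\delta))/(2v)$ in this range of $t$. Together with \eqref{eq:small}, this gives
\[
\frac{q_{s-k}(\by-\bD_\cT\bz)}{q_{s-k}(\by)}\le\prod_{j\in\cT}\exp\Big(\frac{1+O(\delta)}{2v}\big(2z_j\langle\bd_j,\by\rangle-(1-\delta)z_j^2\big)_+\Big).
\]
Next, $q_s(\by)/q_{s-k}(\by)$ is the mean of $\varphi_{V+\Delta}(\by)/\varphi_V(\by)$, where $V\sim\Prb_{\|\by\|^2}$ and $\Delta$ is an independent copy of $V_s-V_{s-k}$. With probability at least $\frac12$ we have $\Delta\le2k\lambda/m\le\delta$. Also $|\partial_V\log\varphi_V(\by)|=O(\delta)m$ for $|V/v-1|\le6\delta$. Hence
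\[
q_s(\by)/q_{s-k}(\by)\ge\tfrac14e^{-O(\delta)\lambda k}\ge\theta^{O(\delta)k}.
\]
Put $c_j:=\langle\bd_j,\by\rangle/\sqrt v$ and
\[
\Lambda(c):=\E_\xi\exp\Big((1+O(\delta))\big(\sqrt{\leff}\,\xi c-(1-\delta)\leff\xi^2/2\big)_+\Big).
\]
We have shown that the sets with $|\cT|\le\kappa s$ contribute at most $\prod_{j\in\cS}(1+\theta^{1-O(\delta)}\Lambda(c_j))$ to the sum in \eqref{eq:overlap}.

For an active index $j$, put $V':=1+\|\bx_{\cS\setminus\{j\}}\|^2/m$. Then
\[
c_j=\sqrt{\leff}\,\|\bd_j\|^2\xi_j+\|\bd_j\|\sqrt{V'/v}\;Z,
\]
where $Z$ is standard normal and $\xi_j,\bd_j,V',Z$ are independent. The event $\mathcal{G}=\{\|\bd_j\|^2\le1+\delta,\ V'\le(1+\delta)v\}$ holds w.o.p. Using $\log(1+t)\le t^\rho/\rho$ for $0<\rho\le1$, we obtain
\begin{equation}\label{eq:scalar}
I(\bD;\by)\le\frac s\rho\,\theta^{\rho(1-O(\delta))}\,\E\{1_{\mathcal{G}}\Lambda(c_j)^\rho\}+\text{a negligible term}.
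\end{equation}

\emph{Case (ii).}
Let $r=R_0/R$ and $a=B\sqrt{\leff}$, so that $a^2=(2r+o(1))L$. On $\mathcal{G}$ we have $|c_j|\le(1+\delta)(a+|Z|)$. With this bound inserted, the exponent in $\Lambda$ is largest at $|\xi|=B$. Thus $\log\Lambda(c_j)\le(1+O(\delta))(a^2/2+a|Z|)$. For fixed $\rho$, \eqref{eq:scalar} becomes
\[
I(\bD;\by)\le s\,\theta^{\rho-r\rho(1+\rho)-O(\delta)}.
\]
Choose $\rho$ as in \eqref{eq:Gamma} and let $\delta\to0$.

\emph{Case (iii).}
A Gaussian integral gives $\Lambda(c)\le2\exp\big((1+O(\delta))\leff c^2/(2+2\leff)\big)$. Given $(\bd_j,V')$ in $\mathcal{G}$, the variable $c_j$ is centered Gaussian with variance at most $(1+\delta)^2(1+\leff)$. Take $\rho=(1-\eta/2)\min\{1,1/\leff\}$ and $\delta$ much smaller than $\eta$. The expectation in \eqref{eq:scalar} is then at most $2(1-(1+O(\delta))\rho\leff)^{-1/2}=O(1)$, and $s/\rho=O(m)$. This proves (iii). \hfill$\square$

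\section{Proof of Lemma~\ref{lem:scan}}

All estimates are uniform over $\bD\in\cF$ and unit vectors $\bu$. Put $t_j:=\langle\bu,\bd_j\rangle$ and fix a small $\alpha\in(0,\varepsilon/3)$. Call $\bu$ \emph{near} if $\|\bu-\bd_j\|\le2\mu$ for some $j$, and \emph{far} if $\max_j|t_j|\le1-\alpha$.

\emph{Reduction to a test.}
Suppose that a test based on $n$ observations accepts each near direction, and rejects each far direction, with probability at least $2/3$. Apply it to all $e^{O(m\log m)}$ points of a $\mu$-net of the sphere, with a majority vote over $O(m\log m)$ batches. With probability $1-o(1)$, all near points of the net are accepted and all far points are rejected.

Every atom then has an accepted point near it. Every accepted point is within squared distance $3\alpha$ of some $\pm\bd_j$. Since the atoms are almost orthogonal, a maximal set of accepted points with pairwise inner products in $[-\frac12,\frac12]$ has exactly one point per atom. It therefore suffices to construct, for small $\eta>0$, a test with $n\le\theta^{-1-\Gamma-O(\eta)}$.

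\emph{The moment generating function.}
The tests use only the projection $c:=\langle\bu,\by\rangle/\sqrt v$. Let $\psi(t):=\E e^{t\xi}$ and $g_j:=\psi(\omega\sqrt{\leff}\,t_j)\ge1$. Then
\[
M(\omega):=\E e^{\omega c}=e^{\omega^2/(2v)}\,\E\prod_{j\in\cS}g_j .
\]
The function $\psi$ is an even power series with nonnegative coefficients, so $(\psi(t)-1)/t^2$ increases with $|t|$.

Let $\cJ:=\{j:t_j^2>\sqrt\mu\}$. Gershgorin's theorem gives $|\cJ|\sqrt\mu\le\sum_\cJ t_j^2\le1+|\cJ|\mu$. With the tight frame condition, this yields
\begin{equation}\label{eq:J}
\sum_{j\in\cJ}t_j^2\le1+o(1),\qquad\theta\leff\sum_{j\notin\cJ}t_j^2=\frac\gamma v+o(1).
\end{equation}
Let $|\omega|\le C\sqrt L$ for a fixed $C$. For $j\notin\cJ$, both $g_j-1$ and $\log g_j$ equal $(1+o(1))\omega^2\leff t_j^2/2$. Jensen's inequality and \eqref{eq:J} therefore give
\begin{equation}\label{eq:Mlow}
M(\omega)\ge e^{\omega^2/2-o(L)} .
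\end{equation}
Choose a constant $\delta>0$ with $\psi(C\delta\sqrt{L\leff})\le\theta^{-1/2}$ for large $m$. This is possible in both cases. The set $\cH:=\{j:|t_j|>\delta\}$ has bounded size, and $\theta\sum_{\cJ\setminus\cH}(g_j-1)\le2\theta^{1/2}/\delta^2=o(1)$. Expand $\prod_{j\notin\cH}(1+1\{j\in\cS\}(g_j-1))$ and use $\Prb\{\cT'\subseteq\cS\}\le\theta^{|\cT'|}$. For every $\cT\subseteq\cH$ this gives
\begin{equation}\label{eq:Mup}
\E\big\{1\{\cS\cap\cH=\cT\}\,e^{\omega c}\big\}\le\theta^{|\cT|}\,e^{\omega^2/2+o(L)}\prod_{j\in\cT}g_j .
\end{equation}
We take $C$ large enough to cover all values of $\omega$ at which \eqref{eq:Mup} is used below.

\emph{The tail test.}
Define $b>0$ and $G$ by
\begin{align*}
\text{(A)}&\quad b=\frac{1+r}{2\sqrt r}+\eta, & G&=1+(b-\sqrt r)^2=1+\frac{(1-r)^2}{4r}+O(\eta),\\
\text{(B)}&\quad b^2=(1+\eta)\frac{1+\leff_\infty}{\leff_\infty}, & G&=1+\frac{b^2}{1+\leff_\infty}=1+\frac{1+\eta}{\leff_\infty}.
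\end{align*}
In both cases $b^2>G$. By Chernoff's bound and \eqref{eq:Mup}, the event $\{c>b\sqrt{2L},\ \cS\cap\cH=\cT\}$ has probability at most $\theta^{G_\cT-o(1)}$, where
\[
G_\cT=|\cT|+\Big(b-\sqrt r\sum_{\cT}|t_j|\Big)_+^2\ \text{ in (A)},\qquad
G_\cT=|\cT|+\frac{b^2}{1+\leff_\infty\sum_\cT t_j^2}\ \text{ in (B)}.
\]
If $\bu$ is far, every $G_\cT$ exceeds $G$ by a constant. For $\cT=\emptyset$ this is the inequality $b^2>G$. For $|\cT|=1$ it follows from $|t_j|\le1-\alpha$. For $|\cT|\ge2$ in case (B) it follows from \eqref{eq:J}. For $|\cT|\ge2$ in case (A), use $\sum_\cT|t_j|\le\sqrt{|\cT|}+o(1)$. The convex function $w\mapsto w^2+(b-w\sqrt r)_+^2$ has value $G$ and slope $1+r-2\eta\sqrt r>0$ at $w=1$, so it exceeds $G$ by a constant for $w\ge\sqrt2$. Thus far directions satisfy $\Prb\{c>b\sqrt{2L}\}\le\theta^{G+2\zeta}$ for some constant $\zeta\in(0,\eta)$.

Now let $\bu$ be near $\bd_j$. Then $\cJ=\{j\}$ and $t_j=1+O(\mu)$. Condition on $j\in\cS$, and put $c':=c-\sqrt{\leff}\,t_j\xi_j$. The arguments for \eqref{eq:Mlow} and \eqref{eq:Mup}, applied to the other $s-1$ active atoms, give $\log\E e^{\omega c'}=\omega^2/2+o(L)$ for all $\omega=O(\sqrt L)$.

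We use the G\"artner--Ellis theorem \cite{DZ98} in this form: if a variable has logarithmic moment generating function $\sigma^2\omega^2/2+o(L)$ for all $\omega=O(\sqrt L)$, then it exceeds $b'\sqrt{2L}$ with probability $\theta^{b'^2/\sigma^2+o(1)}$, for each $b'>0$. In case (B), apply this to $c$. In case (A), apply it to $c'$, and use $\Prb\{\xi>B'\}>0$ for every $B'<B$. Since $\Prb\{j\in\cS\}=\theta$, both cases give $\Prb\{c>b\sqrt{2L}\}\ge\theta^{G+o(1)}$.

Take $n=\lceil\theta^{-G-\zeta}\rceil$ observations, and accept if some projection exceeds $b\sqrt{2L}$. Both error probabilities tend to zero. This proves the lemma in case (A) with $r\ge1/3$ and in case (B) with $\leff_\infty\ge1$.

\emph{The moment test.}
For the remaining cases, put $\omega_0=B\sqrt{\leff}$ in (A). In (B), put $\omega_0=1$ and $r=0$. Let
\[
\Phi:=\psi(\omega_0\sqrt{\leff})=\theta^{-2r+o(1)},\qquad n:=\lceil\theta^{-2+2r-\eta}\rceil .
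\]
Note that $\theta\Phi\to0$. Throughout, $0\le\omega\le\omega_0$.

\emph{Step 1: the sample mean of $W=e^{\omega c}$ estimates $M(\omega)$ with relative error $o(\theta\Phi)$, in probability.}
In case (B), $\E W^2=O(1)$ and $M\ge1$, so Chebyshev's inequality suffices. In case (A), write $W=W_0+W_1$ with $W_0=W1\{\cS\cap\cH=\emptyset\}$. Recall that $\omega_0^2=(2r+o(1))L$. By \eqref{eq:Mlow} and \eqref{eq:Mup},
\[
\frac{\E W_0^2}{n\,(M\theta\Phi)^2}\le\theta^{\eta-o(1)},\qquad
\frac{\E W_1^{1+\eta}}{M^{1+\eta}}\le\theta^{-r\eta(1+\eta)-o(1)}\max_{k\ge1}\theta^{k-2r(1+\eta)\sqrt k}.
\]
Chebyshev's inequality handles $W_0$. The maximum is attained at $k=1$, so
\[
\frac{\E W_1^{1+\eta}}{n^\eta(M\theta\Phi)^{1+\eta}}\le\theta^{\eta(1-3r+\eta(1-r))-o(1)}\to0 .
\]
This handles $W_1$ by the von Bahr--Esseen inequality \cite{vBE65}, which states that $\E|\sum_iX_i|^{1+\eta}\le2\sum_i\E|X_i|^{1+\eta}$ for independent centered variables and $0\le\eta\le1$.

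\emph{Step 2: the sum $\Sigma(\omega):=\sum_jg_j$ can be estimated with error $o(\Phi)$.}
Let $\bar g=\Sigma(\omega)/p$, and let $\sigma_k$ denote the elementary symmetric polynomial of degree $k$. Then $\E\prod_\cS g_j=\sigma_s(g)/\binom ps$. We claim that
\begin{equation}\label{eq:sym}
\bar g^{\,s}\Big(1-\theta^2\sum_j(g_j-\bar g)^2\Big)\le\frac{\sigma_s(g)}{\binom ps}\le\bar g^{\,s}.
\end{equation}
Along the path $g_j(\tau)=\bar g+\tau(g_j-\bar g)$, symmetrizing the derivative gives
\[
\frac{d}{d\tau}\sigma_s(g(\tau))=-\frac\tau{2p}\sum_{i\ne j}(g_i-g_j)^2\,\sigma_{s-2}\big((g_l(\tau))_{l\ne i,j}\big).
\]
By Maclaurin's inequality, the last factor lies between $0$ and $\binom p{s-2}\bar g^{\,s-2}\le2\theta^2\binom ps\bar g^{\,s}$. Integrating over $[0,1]$ proves \eqref{eq:sym}.

For $j\in\cJ$ we have $g_j-1\le2t_j^2\Phi$. For $j\notin\cJ$ we have $g_j-1=O(L^2\sqrt\mu)$, and these terms sum to $O(L/\theta)$. Hence $\bar g=1+o(1)$ and $\theta\sum_j(g_j-1)^2\le9\theta\Phi^2+o(1)=o(\Phi)$. By \eqref{eq:sym},
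\[
M(\omega)\,e^{-\omega^2/(2v)}=\bar g^{\,s}\,(1+o(\theta\Phi)).
\]
If $\widehat M$ is the sample mean from Step 1, then $p\,(\widehat Me^{-\omega^2/(2v)})^{1/s}$ estimates $\Sigma(\omega)$ with error $(p/s)\,o(\theta\Phi)=o(\Phi)$.

\emph{Step 3: a finite difference isolates the atoms.}
Fix an even integer $q>12A$ with $2(1-\alpha)^{q-2}<1/8$, and put
\[
Q(t):=\E\big(e^{\omega_0\sqrt{\leff}\,t\xi/q}-1\big)^q .
\]
By the binomial theorem, $\sum_jQ(t_j)=\sum_{i=0}^q(-1)^i\binom qi\Sigma(i\omega_0/q)$. So this sum can be estimated with error $o(\Phi)$. Also $Q(1)=\Omega(\Phi)$. This is clear in case (B). In case (A) it follows from $\Phi\to\infty$ and $(e^{x/q}-1)^q\ge(1-e^{-1/q})^qe^x$ for $x\ge1$.

The function $Q$ is an even power series with nonnegative coefficients and no terms of degree below $q$. Thus $0\le Q(t)\le|t|^qQ(1)$ for $|t|\le1$. For a far direction, \eqref{eq:J} gives
\[
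\sum_jQ(t_j)\le Q(1)\big(2(1-\alpha)^{q-2}+p\,m^{-q/12}\big)\le Q(1)/4 .
\]
For a near direction, $|Q'|=O(L\Phi)$ on $[0,1]$ gives $\sum_jQ(t_j)\ge Q(1)-O(\mu L\Phi)\ge\frac34Q(1)$. Accept if the estimate exceeds $Q(1)/2$. Both error probabilities tend to zero, and $n=\lceil\theta^{-1-\Gamma-\eta}\rceil$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:denoise}}

The function $F$ is concave, and $F(\gamma)<F_0(\gamma)$. Choose $\gamma_0\in(0,\gamma)$ at which $F$ is differentiable and $F(\gamma_0)<F_0(\gamma_0)$. Let $f>0$ attain the minimum in \eqref{eq:F} at $\gamma_0$, and put $\beta:=1-h(f)$. Fix $\delta>0$. Since $F\le F_f$, with equality and differentiability at $\gamma_0$, there is a $t\in(0,\gamma_0)$ with
\begin{equation}\label{eq:touch}
F_f(\gamma_0-t)-F(\gamma_0-t)\le\delta t .
\end{equation}
Take any $K$ so large that $\log(1+\gamma K)/(2K)\le\delta t$.

Put $\bZ:=\bD\bX/\sqrt\gamma$ and $\bZ_1:=\bD\bU/\sqrt\gamma$. For $0<g\le\gamma$, let $\bY_g$ be $\sqrt g\,\bZ$ plus standard Gaussian noise. The learner can generate $\bY_g$ from $\bY$ by scaling and adding noise. For fixed $g$ we have four bounds:
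\begin{align}
I(\bZ;\bY_g\,|\,\bD)&\ge Nm\,(F(g)-o(1)),\label{eq:i1}\\
I(\bZ;\bY_g\,|\,\bD,\bU)&\le\tfrac12Nm\log(1+g\beta),\label{eq:i2}\\
I(\bU;\bY_g\,|\,\bD)&\le Nm\,(fR+o(1)),\label{eq:i3}\\
I(\bD;\bY_g)&\le\tfrac12mp\log(1+gK)\le Nm\,\delta t .\label{eq:i4}
\end{align}

For \eqref{eq:i1}, consider one observation at energy ratio $g$. Then $I(\bx;\by|\bD)=I(\bD,\bx;\by)-I(\bD;\by)$, and $I(\bD,\bx;\by)\ge I(\bD;\by|\bx)=\frac m2\log(1+g)-o(m)$. Now apply Lemma~\ref{lem:info}(i). The bound \eqref{eq:i2} is the Gaussian capacity bound, since $\E\|\bZ-\bZ_1\|_\Fr^2=\beta Nm$.

For \eqref{eq:i3}, the set of retained indices in one column has entropy at most $pH_{\rm b}(f\theta)=m(fR+o(1))$. Given this set, the retained values are independent of the other coefficients, so revealing the latter cannot decrease the information. What remains is a Gaussian channel of dimension at most $s$ and mean energy at most $gm$. It carries at most $\frac s2\log(1+gm/s)=o(m)$ nats.

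For \eqref{eq:i4}, we reveal the coefficients as in \cite{JEG16}. This gives $I(\bD;\bY_g)\le\frac m2\E\log\det(\bI+g\bX\bX^T/(\gamma m))$. Apply Jensen's inequality with $\E\bX\bX^T=\gamma mK\,\bI$.

We now compare a blind, an oracle and a linear estimate of $\bZ$:
\[
\widehat\bZ_{\rm b}=\E\{\bZ|\bY_g\},\qquad\widehat\bZ_{\rm o}=\E\{\bZ|\bY_g,\bD,\bU\},\qquad\widehat\bZ_{\rm l}=\frac{\bZ_1+\sqrt g\,\beta\,\bY_g}{1+g\beta}.
\]
Let $e_{\rm b}(g)$, $e_{\rm o}(g)$ and $e_{\rm l}(g)$ be their mean squared errors, divided by $Nm$. A direct computation gives $e_{\rm l}=\beta/(1+g\beta)=2F_f'(g)$. The I-MMSE formula \cite{GSV05} states that the derivatives in $g$ of $I(\bZ;\bY_g)$ and $I(\bZ;\bY_g|\bD,\bU)$ are $\frac12Nm\,e_{\rm b}$ and $\frac12Nm\,e_{\rm o}$. The chain rule gives
\begin{align*}
I(\bZ;\bY_g)&=I(\bD;\bY_g)+I(\bZ;\bY_g|\bD),\\
I(\bZ;\bY_g|\bD)&=I(\bU;\bY_g|\bD)+I(\bZ;\bY_g|\bD,\bU).
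\end{align*}
By \eqref{eq:i1}--\eqref{eq:i4}, $I(\bZ;\bY_g)/(Nm)$ lies between $F(g)-o(1)$ and $F_f(g)+\delta t+o(1)$. Since $F(\gamma_0)=F_f(\gamma_0)$, the bound \eqref{eq:i2} is tight up to $o(Nm)$ at $g=\gamma_0$.

Put $\Delta:=F_f(\gamma_0)-F_f(\gamma_0-t)$. Integrating over $[\gamma_0-t,\gamma_0]$ and using \eqref{eq:touch}, we obtain
\[
\tfrac12\int e_{\rm l}=\Delta,\qquad\tfrac12\int e_{\rm o}\ge\Delta-o(1),\qquad\tfrac12\int e_{\rm b}\le\Delta+2\delta t+o(1).
\]
Both $\widehat\bZ_{\rm b}$ and $\widehat\bZ_{\rm l}$ are functions of $(\bY_g,\bD,\bU)$. The orthogonality principle therefore gives
\[
\frac{\E\|\widehat\bZ_{\rm b}-\widehat\bZ_{\rm l}\|_\Fr^2}{Nm}\le2(e_{\rm b}-e_{\rm o})+2(e_{\rm l}-e_{\rm o}).
\]
For large $m$, the right side is at most $9\delta$ at some $g$ in the interval. For this $g$, the statistic $(1+g\beta)\widehat\bZ_{\rm b}-\sqrt g\,\beta\bY_g$ estimates $\bZ_1$ with mean squared error at most $9v^2\delta Nm$. The conditional mean given $\bY$ does at least as well. Taking $\delta=\eta/(9\gamma v^2)$ completes the proof. \hfill$\square$

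\section{Proof of Lemma~\ref{lem:rigid}}

Fix a small $\delta>0$ and put $K_0=\lceil\delta^{-4}\rceil$. Constants in $O(\cdot)$ do not depend on $\delta$. We show that, for small enough $\eta$, we have $\ell(\bD',\bD)=O(\delta^{1/4})$ with probability $1-O(\delta)$. This suffices, because the loss has a bounded second moment.

Rescale $\bU$ and $\bU'$ so that their entries on the active sets are independent copies of $\zeta/\sqrt{K_0s}$. Here $\zeta$ is a fixed symmetric sub-Gaussian variable with $\E\zeta^2=1$. After absorbing the factor $\gamma h(f)$ into $\eta$, the hypothesis reads $\E\|\bD\bU-\bD'\bU'\|_\Fr^2\le\eta p$. Let $f_0=\Prb\{\zeta\ne0\}$, and choose $a_0>0$ with $\Prb\{|\zeta|\ge a_0\}\ge0.8f_0$.

\emph{Typical properties.}
By \eqref{eq:range}, Bernstein's inequality and union bounds, each copy satisfies the following w.o.p.
\begin{itemize}
\item[(T1)] All entries of $\bU$ have magnitude at most $L/\sqrt s$. The rows have squared norm $1+o(1)$, and the columns have squared norm $(1+o(1))/K_0$.
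\item[(T2)] Each row has at most $1.1f_0K_0s$ nonzero entries. At least $0.75f_0K_0s$ of them have magnitude at least $a_0/\sqrt{K_0s}$.
\item[(T3)] Any two rows share at most $sL^{-20}$ nonzero positions. In particular, their inner product is at most $L^{-18}$ in magnitude.
\item[(T4)] $\|\bD\|_\Fr^2=(1+o(1))p$, and $\|\bD\bz\|=O(\|\bz\|)$ for all $2s$-sparse $\bz$.
\end{itemize}
Property (T4) uses $sL=O(m)$. A second moment computation gives
\[
\E\|\bD(\bU\bU^T-\bI)\|_\Fr^2=\E\|\bU\bU^T-\bI\|_\Fr^2\le p/K_0+o(p).
\]
By Markov's inequality, with probability $1-O(\delta)$ we also have, for both copies,
\begin{equation}\label{eq:markov}
\|\bU\bU^T-\bI\|_\Fr^2\le\delta^3p,\qquad\|\bD(\bU\bU^T-\bI)\|_\Fr^2\le\delta^3p,\qquad\|\bD\bU-\bD'\bU'\|_\Fr^2\le\eta p/\delta .
\end{equation}
We work on these events.

Round the entries of $\bU'$ toward zero to multiples of $p^{-2}$, and call the result $\widetilde\bU$. Then $\|\widetilde\bU-\bU'\|_\Fr=o(1)$ and $\|\bD\bU-\bD'\widetilde\bU\|_\Fr^2\le2\eta p/\delta$. The matrix $\widetilde\bU$ belongs to a deterministic family $\mathcal{U}$ of size $e^{O(nsL)}=e^{O(K_0pm)}$. Its rows belong to the family $\mathcal{V}$ of grid vectors that have at most $1.1f_0K_0s$ nonzero entries, magnitudes at most $L/\sqrt s$, and squared norm at most $1+\delta$. We have $|\mathcal{V}|=e^{O(K_0sL)}$. Union bounds over these two families make the coupling irrelevant.

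\emph{Step 1: the row spaces almost agree.}
Let $\bO$ be a polar factor of $\bU$, that is, a nearest matrix with orthonormal rows. By \eqref{eq:markov}, $\|\bU-\bO\|_\Fr^2\le\delta^3p$. For each member $\widetilde\bU$ of $\mathcal{U}$, fix a polar factor $\widetilde\bO$ and put $\bP:=\bI-\widetilde\bO^T\widetilde\bO$. This is a projection with $\widetilde\bU\bP=\mathbf{0}$.

Condition on $\bU$, and consider a member with $\|\bO\bP\|_\Fr^2\ge\delta p$. The squared singular values of $\bO\bP$ are at most $1$, so at least $\delta p/2$ of them are at least $\delta/2$. The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence at least $\delta p/4$ squared singular values of $\bU\bP$ are at least $\delta/8$. It follows that $\|\bD\bU\bP\|_\Fr^2$ stochastically dominates $\frac{\delta}{8m}\chi^2_k$ with $k=m\lceil\delta p/4\rceil$. The bound $\Prb\{\chi_k^2\le tk\}\le(et)^{k/2}$ gives, for small $\eta$,
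\[
\Prb\big\{\|\bD\bU\bP\|_\Fr^2\le2\eta p/\delta\ \big|\ \bU\big\}\le(64e\eta/\delta^3)^{\delta pm/8}.
\]
Choose $\eta\le\delta^2$ so small that this is $o(1/|\mathcal{U}|)$.

The actual $\widetilde\bU$ satisfies $\|\bD\bU\bP\|_\Fr^2\le\|\bD\bU-\bD'\widetilde\bU\|_\Fr^2\le2\eta p/\delta$. Outside an event of probability $o(1)$, it therefore has $\|\bO\bP\|_\Fr^2<\delta p$. Put $\bQ=\widetilde\bO\bO^T$. Then $\|\bQ\|\le1$ and
\[
\|\widetilde\bO-\bQ\bO\|_\Fr^2=p-\|\bQ\|_\Fr^2=\|\bO\bP\|_\Fr^2<\delta p .
\]
With \eqref{eq:markov} for both copies, this gives $\|\widetilde\bU-\bQ\bU\|_\Fr^2=O(\delta)p$.

Let $\tilde\bu_i$ and $\mathbf{q}_i$ be the rows of $\widetilde\bU$ and $\bQ$, written as columns, and put $\rho_i=\|\tilde\bu_i-\bU^T\mathbf{q}_i\|$. Since $\|\bU\tilde\bu_i\|\ge\langle\bU^T\mathbf{q}_i,\tilde\bu_i\rangle\ge1-2\rho_i-o(1)$, we obtain
\begin{equation}\label{eq:rows}
\|\bU\tilde\bu_i\|^2\ge1-4\rho_i-o(1),\qquad\sum_i\rho_i^2=O(\delta)p .
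\end{equation}

\emph{Step 2: a sparse vector close to the row space is close to one row.}
Put $c_1=0.1f_0a_0^2$. We claim that, outside an event of probability $o(1)$, all $\bz\in\mathcal{V}$ satisfy
\begin{equation}\label{eq:onerow}
\|\bU\bz\|^2\le1-c_1+c_1\|\bU\bz\|_\infty^2+O(\delta).
\end{equation}
Condition on the magnitudes of the entries of $\bU$. They determine (T1)--(T3) and leave the signs independent and fair. Call a row \emph{light} if its support meets that of $\bz$ in at most $sL^{-6}$ positions, and \emph{heavy} otherwise.

The entries $(\bU\bz)_j$ are independent Rademacher sums. By (T1), their variances $v_j$ add up to at most $2/K_0$, and $v_j\le1/(sL^2)$ for light rows. With $\tau=sL^2/4$, light rows satisfy $\E e^{\tau(\bU\bz)_j^2}\le(1-2\tau v_j)^{-1/2}\le e^{2\tau v_j}$. So the light rows contribute more than $\delta$ to $\|\bU\bz\|^2$ with probability at most $e^{-\delta sL^2/8}=o(1/|\mathcal{V}|)$.

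There are fewer than $L^7$ heavy rows. Otherwise, by (T3), $\lfloor L^7\rfloor$ of them would cover $(1-o(1))sL$ positions of the support of $\bz$, which is too many. By (T1), (T3) and Gershgorin's theorem, the heavy rows form a matrix of norm $1+o(1)$. At most $sL^{-6}$ positions lie in two heavy rows. Setting $\bz$ to zero at these positions changes it by at most $L^{-2}$ in norm. At a cost of $o(1)$, we may thus assume that the heavy rows meet the support of $\bz$ in disjoint sets.

Let $w_j$ be the energy of $\bz$ on the $j$th of these sets, so that $\sum_jw_j\le1+\delta$. Cauchy--Schwarz gives $(\bU\bz)_j^2\le(1+o(1))w_j$. With at most one exception $j_0$, each set has at most $0.55f_0K_0s$ elements. By (T2), such a row has energy at least $2c_1$ outside its set, so $(\bU\bz)_j^2\le(1-c_1)w_j$. The heavy rows therefore contribute at most
\[
(\bU\bz)_{j_0}^2+(1-c_1)(1+\delta-w_{j_0})\le1-c_1+c_1(\bU\bz)_{j_0}^2+O(\delta),
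\]
where the terms with $j_0$ are omitted if there is no exception. This proves \eqref{eq:onerow}.

By \eqref{eq:rows} and \eqref{eq:onerow}, $\|\bU\tilde\bu_i\|_\infty^2\ge1-O(\rho_i+\delta)$. So row $i$ of $\bU'$ is within squared distance $O(\rho_i+\delta)$ of a signed row of $\bU$. All but $O(\sqrt\delta)p$ indices have $\rho_i\le\delta^{1/4}$. On these indices the matching is injective, because distinct rows of $\bU'$ are almost orthogonal. Extending the matching to a signed permutation $\bPi$ gives
\[
\|\bU'-\bPi\bU\|_\Fr^2=O(\sqrt\delta)\,p .
\]

\emph{Step 3: the dictionaries almost agree.}
The columns of $\bU'-\bPi\bU$ are $2s$-sparse. By (T4) and \eqref{eq:markov}, $\|\bD'\bPi\bU-\bD\bU\|_\Fr^2=O(\sqrt\delta)p$. Also
\[
\|\bD\bU\|_\Fr^2=\|\bD\|_\Fr^2+\langle\bD,\bD(\bU\bU^T-\bI)\rangle=(1+O(\delta))p .
\]
Consequently
\[
\langle\bD'\bPi,\bD\rangle=\langle\bD'\bPi\bU,\bD\bU\rangle-\langle\bD'\bPi,\bD(\bU\bU^T-\bI)\rangle\ge(1-O(\delta^{1/4}))\,p .
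\]
Both dictionaries have squared Frobenius norm $(1+o(1))p$, so $\ell(\bD',\bD)=O(\delta^{1/4})$. \hfill$\square$

\end{document}
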